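# Multi-Agent Low-Dimensional Linear Bandits: Linear Speedup from Logarithmically Many Gossip Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Chawla, Sankararaman and Shakkottai considered $N$ agents playing a linear bandit whose parameter lies in one of $K$ known $m$-dimensional subspaces. The action sets vary arbitrarily, and each agent may pull $O(\log T)$ messages of $\log_2K+1$ bits from random neighbors. They proved a per-agent regret bound of $O(m\sqrt T\log T+\frac KNm\sqrt T)$ plus a constant, and conjectured that $\Omega(m\sqrt T)$ cannot be avoided. In the same model, on every connected network, we obtain regret $O(m\sqrt{T/N}\log T)$ plus terms polylogarithmic in $T$. The leading term is optimal up to $\sqrt{\log T}$, and the conjecture is false. We also show that the constant in the communication budget determines the speedup. An agent that receives fewer than $c\,m\log T$ bits has worst-case regret $\Omega(m\sqrt{T\log T})$. On large complete graphs, with $m$ fixed and $\beta m\log T$ pulls for a large constant $\beta$, the optimal regret is $\sqrt T\,N^{-1/2+\Theta(1/\beta)}$.

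## 1 Introduction

When $N$ agents face the same bandit and pool their data, the regret of each can fall by a factor $\sqrt N$. This is called linear speedup. It is less clear what survives when there is no server, partners are random, and messages are rare and short.

Chawla, Sankararaman and Shakkottai [1] studied this regime for linear bandits with subspace side information. Their SubGoss algorithm uses the network to find the right subspace, and each agent then learns the parameter alone. They conjectured that this second task cannot benefit from so little communication. We show that it can, and we quantify the communication it takes.

**Model Overview:** An unknown $\theta^*\in\mathbb R^d$ lies in one of $K$ known subspaces of dimension $m$. At each time, all agents see the same action set, and each plays an action and receives a private noisy reward. An agent may then pull a short message from a random neighbor, but only $O(\log T)$ times in $T$ steps.

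**Motivating Example:** In the news recommendation example of [1], several servers handle one user. A subspace is a user type, and $\theta^*$ describes individual tastes. With SubGoss, additional servers shorten the search for the type. With our algorithm they also share the work of learning the tastes, even though the pool of articles keeps changing.

Our **main contributions** are the following.

**1. The ScalarGoss algorithm.** The agents identify the subspace and then stop searching. Afterwards they average only $O(m\log T)$ scalars, one whenever their unshared data outweigh their shared data in some direction.

**2. Linear speedup.** The term $m\sqrt T\log T$ of [1, Theorem 1] becomes $m\sqrt{T/N}\log T$, and the term $\frac KNm\sqrt T$ becomes logarithmic in $T$ (Theorem 1). Each agent pulls $O(\log T)$ messages, with a constant that depends on $m$ and the network.

**3. Lower bounds involving communication.** Theorem 3 gives lower bounds of the kind asked for in [1]. It proves the conjectured bound for small budgets. On the complete graph, it shows that our trade-off between pulls and speedup is tight up to a constant in the exponent.

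**Related Work:** The closest work is [1], which builds on the gossip model of [2]. We take from it the partition of the subspaces among agents and the comparison of projected norms.

Linear speedup is known under other communication models. With a server, Wang et al. [3] handle time-varying action sets by exchanging covariance matrices, and Amani et al. [4] obtain nearly optimal communication for stochastic contexts. Both allow agents to see different action sets. Salgia and Zhao [5] use a server and $O(d\log T)$ uplink bits per agent when the action set is the unit ball. They also give a communication lower bound for that setting. Lau et al. [6] study one-bit feedback with a fixed action set. The gossip algorithms of [7, 8] communicate in every round. We know of no earlier speedup for arbitrary time-varying action sets from $O(\log T)$ short messages exchanged with random partners.

Several of our tools are borrowed. The communication trigger is a spectral form of the determinant-doubling rule of [9]. Encoding differences from a common estimate appears in [5, 10]. The quadratic exploration bonus is the reward-biased index of Hung et al. [11]. Gossip averaging [12], its version with random rounding [13], and union bounds over short transcripts [14] are standard. Our hard instances use the multi-scale idea of Li, Wang and Zhou [15], who proved the single-agent bound $\Omega(d\sqrt{T\log T})$. Ruan, Yang and Zhou [16] prove a related lower bound on policy switches.

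## 2 Problem Setup

We use the model of [1]. There are $N\ge2$ agents, and $K$ is a multiple of $N$. The known $d\times m$ matrices $U_1,\dots,U_K$ have orthonormal columns, and $P_k=U_kU_k^\top$. The unknown parameter satisfies $\|\theta^*\|\le1$ and lies in exactly one of the subspaces, which the analysis labels $1$. Put
$$\Delta=\min_{k\ne1}\|\theta^*-P_k\theta^*\|>0.$$

The action sets $\mathcal A_t$ are compact subsets of the unit ball containing the columns of every $U_k$. They are fixed in advance and otherwise arbitrary, and $\mathcal A_t$ is revealed at time $t$. Agent $i$ plays $a_t^{(i)}\in\mathcal A_t$ and observes
$$r_t^{(i)}=\langle a_t^{(i)},\theta^*\rangle+\eta_t^{(i)}.$$
Given the past of the system and the current actions, the $\eta_t^{(i)}$ are independent across agents, and $\mathbb Ee^{z\eta_t^{(i)}}\le e^{z^2/2}$ for all real $z$.

**Collaboration among Agents:** After observing its reward, agent $i$ may make one *pull*. A partner is then drawn from row $i$ of an irreducible stochastic matrix $G$, independently of everything else. The partner replies with at most $\log_2K+1$ bits, that is, with one of at most $2K$ symbols. Replies within a time step are simultaneous. Each agent may make $O(\log T)$ pulls.

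**Decentralized Algorithm:** An agent's actions, pulls and replies depend only on its private coins, the action sets so far, its rewards, and the replies to its own pulls. In particular, being pulled is not an observation, so the timing of a pull conveys nothing.

**Performance Metric:** The regret of agent $i$ is
$$R_T^{(i)}=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\langle a,\theta^*\rangle-\langle a_t^{(i)},\theta^*\rangle\Big).$$
Each summand lies in $[0,2]$. Throughout, $T\ge2$ and $L=\log(KT)$, so that $L=O(\log T)$ once $T\ge\sqrt K$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 ScalarGoss Algorithm

**Key Ideas and Intuition:** Once the subspace is known, all agents play the same actions, computed from a public estimate. They therefore agree on a matrix $W$ describing the information already shared, and on a matrix $Z$ describing the information that is still private. When $Z$ reaches $\rho W$ in some direction, each agent extracts from its data one scalar for that direction, and the network averages these scalars. Each such step multiplies $\det W$ by at least $1+\rho$, so there are only $O(m\log T/\log\rho)$ of them.

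Making each gossip average accurate with probability $1-1/T$ would cost order $\log T$ pulls, or $\log^2T$ in total. We settle for averages that are accurate in mean square. The exploration bonus is quadratic, which makes the regret linear in the squared estimation error. No confidence set is then needed.

### 3.1 Description

Suppose agent $s$ holds a rumor, and in every round each uninformed agent pulls. Let $\tau_s$ be the number of rounds until all agents are informed. The agents are given a number $h\ge1$ such that
$$\mathbb P(\tau_s>r)\le N^2e^{-r/h}\qquad\text{for all } s\in[N]\text{ and integers } r\ge0.\tag{1}$$
The algorithm has two modes, each with a network cost $\kappa$. Appendix A verifies (1) for both.

- *General mode.* For any irreducible $G$, take $h=\lceil e\max_s\mathbb E\tau_s\rceil$ or any larger number, and put $\kappa=Nh$.
- *Symmetric mode.* If $G$ is symmetric with second largest eigenvalue at most $1-\gamma$, where $\gamma\in(0,1]$, take $h=3/\gamma$ and put $\kappa=\gamma^{-2}$.

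The other inputs are $T$ and an integer $\rho\in[2,N]$. Set
$$H=\lceil4hL\rceil,\qquad Q_0=2\sqrt{\log(2N)},\qquad Q=2Q_0+\tfrac12 .$$

**Broadcasts:** A *word* is a string of $\lfloor\log_2K\rfloor$ bits. Broadcasting a word takes a window of $H$ time steps, in which each agent pulls until it has the word. A reply consists of a word and a flag saying whether the responder is informed. An index in $[K]$ takes at most two words. An arbitrary integer $g$ is sent in a fixed prefix-free code with at most $C(1+\log(1+|g|)/\log K)$ words. During broadcasts and averaging, agents play arbitrarily and discard the rewards.

**Subspace Search:** Each agent owns $K/N$ of the subspaces. In phase $j=1,2,\dots$, to *score* subspace $k$ means to play each column of $U_k$ exactly $\rho^j$ times and take the norm of the vector of $m$ sample means. Let $\epsilon_j=\sqrt{(2m+8L)/\rho^j}$. The phase has four steps.

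1. Each agent scores its own subspaces and calls the best one its champion.
2. Each agent repeats the following $\lceil4h\log N\rceil$ times. It pulls its partner's champion and scores it. It adopts that subspace if the score exceeds the stored score of its own champion.
3. Agent 1 broadcasts its champion $k^\circ$, and every agent scores it. An agent *objects* if it owns some $k\ne k^\circ$ whose score in step 1 is at least the score of $k^\circ$ minus $2\epsilon_j$.
4. The objectors jointly broadcast a fixed word. If it does not arrive within the window, $k^\circ$ is accepted and the search ends.

**Sharing a Scalar:** The subroutine SHARE takes a real input $u_i$ from each agent. It returns a common integer $z$ such that $z/\sqrt N$ estimates the mean input. Write $\lfloor\cdot\rceil$ for the nearest integer. The *grid* consists of $N+1$ equally spaced points from $-Q$ to $Q$.

1. Agent 1 draws $I$ uniformly from $[N]$ and broadcasts it. Agent $I$ broadcasts the *header* $g=\lfloor u_I\rceil$.
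2. Agent $i$ clips $u_i-g$ to $[-Q,Q]$ and calls the result $p_i$.
3. Agent 1 obtains an estimate $\tilde p$ of the mean of the $p_i$.
   - In general mode, each agent in turn broadcasts the grid point nearest to $p_i$, and $\tilde p$ is the mean of these points.
   - In symmetric mode there are $\lceil8\gamma^{-2}\log N\rceil$ rounds, starting from the values $p_i$. In each round, every agent pulls its partner's value, rounded at random and without bias to an adjacent grid point. It moves its own value a fraction $\gamma/2$ of the way to the reply. Then $\tilde p$ is the final value of agent 1.
4. Agent 1 broadcasts $\lfloor\sqrt N\tilde p\rceil$, using a fixed number (at most $C$) of words. The output is $z=\lfloor\sqrt Ng\rceil+\lfloor\sqrt N\tilde p\rceil$.

Since $K\ge N$, a grid point fits in one reply or in two words.

---

**Algorithm 1: ScalarGoss (at agent $i$)**

1. Run the subspace search, and let $U$ be the basis of the accepted subspace.
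2. Set $W=I_m/N$, $Z=0$, $\hat\vartheta=0$ (public), and $s^{(i)}=0$ (private).
3. Repeat the following *play step*, where $t$ is the current time and $\alpha_t=\sqrt{t/(\rho N)}$.
   - Play an action $a_t\in\mathcal A_t$ maximizing $\langle\hat\vartheta,U^\top a\rangle+\alpha_t\|U^\top a\|^2_{W^{-1}}$.
   - With $\phi_t=U^\top a_t$, set $Z\gets Z+\phi_t\phi_t^\top$ and $s^{(i)}\gets s^{(i)}+r_t^{(i)}\phi_t$.
   - Let $\mu$ be the largest eigenvalue of $W^{-1}Z$. If $\mu\ge\rho$:
     - Choose $v$ with $Zv=\mu Wv$ and $v^\top Zv=1$. Put $x=Zv$ and $y^{(i)}=\langle v,s^{(i)}\rangle$.
     - Call SHARE with input $y^{(i)}-\langle x,\hat\vartheta\rangle$, and let $z$ be the output.
     - Set $Z\gets Z-xx^\top$, $s^{(i)}\gets s^{(i)}-y^{(i)}x$ and $W\gets W+xx^\top$.
     - With the new $W$, set $\hat\vartheta\gets\hat\vartheta+W^{-1}x\,z/\sqrt N$.

---

**Remarks:**

1. All ties, including the choice of $v$, are broken by a common deterministic rule.
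2. An agent that misses an expected broadcast, or would exceed the budget (2) below, stops pulling and plays arbitrarily. The budget therefore holds on every sample path.

## 4 Main Result

**Theorem 1.** *Let $G$ be irreducible and $\rho\in\{2,\dots,N\}$. Under ScalarGoss, each agent makes at most*
$$C\kappa\,mL\,\frac{\log N}{\log\rho}\tag{2}$$
*pulls, each reply has at most $\log_2K+1$ bits, and every agent $i$ satisfies*
$$\mathbb E R_T^{(i)}\le\underbrace{CmL\sqrt{\frac{\rho T}{N}}}_{\text{learning }\theta^*}+\underbrace{C\rho\Big(\frac KN+h\log N\Big)\frac{m(m+L)}{\Delta^4}}_{\text{subspace search}}+\underbrace{C\kappa\,mL^2}_{\text{time spent communicating}}.\tag{3}$$

**Remarks:**

1. **Comparison with SubGoss.** With $\rho=2$, the only term of (3) that is polynomial in $T$ is $mL\sqrt{T/N}$. The corresponding terms of [1, Theorem 1] are $m\sqrt T\log T+\frac KNm\sqrt T$.

2. **The constant in the budget.** SubGoss makes about $\log_bT$ pulls, and its bound is finite only if $b$ is close enough to $1$ for the given $G$. Our constant also depends on $G$, and it is larger. Theorem 3 shows that on the complete graph the extra factor $m\log N$ is nearly necessary for linear speedup. In general mode there is a further factor $N$, which we do not claim is needed.

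3. **Unknown horizon.** For every $t\le T$, the proof bounds $\mathbb ER_t^{(i)}$ by (3) with $\sqrt t$ in place of $\sqrt T$. Restart the algorithm on blocks of lengths $K,K^2,K^4,\dots$. The values of $L$ grow geometrically, so (2) and (3) then hold for all $T$ at once, with the search term multiplied by the number of blocks, which is $O(\log\log T)$.

### 4.1 Impact of Network Structure on Regret

The leading term of (3) does not depend on $G$. For the complete graph, $G(i,j)=1/(N-1)$ for $j\ne i$, and we may take $\gamma=\kappa=1$ and $h=3$. Substituting $\rho=\lceil N^\zeta\rceil$ gives the following.

**Corollary 2.** *On the complete graph, for every $\zeta\in(0,1]$, a budget of $CmL/\zeta$ pulls per agent suffices for*
$$\mathbb ER_T^{(i)}\le CmL\sqrt{\frac{T}{N^{1-\zeta}}}+CN^\zeta\Big(\frac KN+\log N\Big)\frac{m(m+L)}{\Delta^4}+CmL^2 .$$
*In particular, $CmL\log N$ pulls give the leading term $CmL\sqrt{T/N}$.*

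On the same graph, the bound of [1, Corollary 2] is of order
$$m\sqrt T\log T+\frac KNm\sqrt T+\Big(\frac{mK}{N}\Big)^4+\frac{m^4N}{\Delta^6}.$$

### 4.2 Lower Bounds

**Theorem 3.** *There are universal constants $c,T_0>0$ with the following property. Let $m\ge2$ and $T\ge\max\{T_0,m^{30}\}$. Let the subspaces be mutually orthogonal and the noise i.i.d. standard Gaussian. Consider any algorithm in which each agent makes at most $P\ge1$ pulls, even one that is told the correct subspace. For each item below, there are action sets, a parameter with $\Delta\ge1/2$, and an agent $i$ satisfying the stated bound.*

*(a) For every $G$ and $P$, $\ \mathbb ER_T^{(i)}\ge c\,m\sqrt{T\log T/N}$.*

*(b) For every $G$, if $P\log(2K)\le c\,m\log T$, then $\mathbb ER_T^{(i)}\ge c\,m\sqrt{T\log T}$.*

*(c) On the complete graph with $T\ge(mN)^{30}$, even if replies have unlimited length,*
$$\mathbb ER_T^{(i)}\ge c\sqrt{\frac{mT}{N^{1-\zeta}}},\qquad\text{where }\ \zeta=\min\Big\{1,\frac{c\,m\log T}{P}\Big\}.$$

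Part (a) adapts the bound of [15] to this model. It shows that the leading term of Theorem 1 with $\rho=2$ is optimal up to $\sqrt{\log T}$. Part (b) proves the conjecture of [1] when the constant in the budget is small.

In the setting of part (c), suppose that $N\ge Cm\log^2T$. Regret $O(m\sqrt{T/N}\log T)$ then forces $N^\zeta=O(m\log^2T)$, and hence
$$P=\Omega\Big(\frac{m\log T\log N}{\log(m\log T)}\Big).$$
Thus the budget for linear speedup in Corollary 2 is optimal up to a factor $\log(m\log T)$.

### 4.3 Proof Sketch

Theorem 1 is proved in Appendix B. The public estimate is a ridge regression on the shared scalars, and the regret is linear in the total squared error of those scalars. Their noise consists of orthonormal combinations of the reward noise. The combinations are adaptive, but they are determined by the public transcript, and the ridge identity bounds the length of that transcript in terms of the squared error itself. A union bound over transcripts closes the argument. Broadcasts are cheap in total because informed agents stop pulling.

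Theorem 3 is proved in Appendix C. The parameter encodes many independent signs at geometrically decreasing scales, and the action sets ask for them in turn. An agent cannot learn a sign in time from its own rewards. Part (b) counts the bits it receives. Part (c) counts the agents whose recent rewards can reach it.

## 5 Benefit of Collaboration in High Dimensions

The high-dimensional regime of [1] has $m$ fixed, $K=N=d/m$ large, and the complete graph. Let $\mathcal R(\beta)$ be the minimax per-agent expected regret over instances with $\Delta\ge1/2$, when each agent may make $\beta m\log T$ pulls.

**Corollary 4.** *There are universal constants $0<c<C$ such that the following holds in this regime. Fix $m\ge2$, $\beta>0$ and $a>30$. Let $T=\lceil N^a\rceil$, with $N$ sufficiently large.*

*(a) If $\beta\le c$, then $\mathcal R(\beta)\ge c\sqrt T$.*

*(b) If $\beta\ge C$, then $\ \sqrt T\,N^{-1/2+c/\beta}\le\mathcal R(\beta)\le\sqrt T\,N^{-1/2+C/\beta}$.*

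*Proof.* The lower bounds are Theorem 3(c). For the upper bound, $L\le2\log T$, so Corollary 2 applies with $\zeta$ a constant multiple of $1/\beta$. Its first term dominates. For large $N$, constant and logarithmic factors are absorbed by changing $c$ and $C$. ∎

So for fixed $m$, a number of pulls that is $O(\log T)$, with a constant independent of $N$, $K$ and $d$, gives regret $\sqrt T/N^{0.49}$. This refutes the conjectured $\Omega(m\sqrt T)$ bound.

## 6 Conclusions and Open Problems

Logarithmically many short gossip messages suffice to share both the search for the subspace and the learning inside it. Three gaps remain. The leading terms of Theorems 1 and 3(a) differ by $\sqrt{\log T}$, as they do for single-agent LinUCB. Theorem 3(c) has $\sqrt m$ where Corollary 2 has $m$. Finally, we have not determined the optimal number of pulls on a general graph.

## Appendix A: The Spreading Condition

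The following estimates are standard. We include proofs for completeness.

**Lemma 5.** *Condition (1) holds in both modes, and it implies $\mathbb Ee^{\tau_s/(2h)}\le N^4$.*

*Proof.* Irreducibility makes each $\mathbb E\tau_s$ finite, and enlarging the informed set can only speed up the spread. In general mode, Markov's inequality therefore shows that each block of $h_0=\lceil e\max_s\mathbb E\tau_s\rceil$ rounds fails to finish with conditional probability at most $1/e$. Hence $\mathbb P(\tau_s>r)\le e^{1-r/h_0}$, which gives (1).

In symmetric mode, let the informed set $S$ have size $n<N$, and let $X$ agents be newly informed in the next round. Then $X$ is a sum of independent indicators, with mean $\lambda=\mathbf 1_S^\top(I-G)\mathbf 1_S\in[\gamma n(N-n)/N,\;n]$. By Cauchy–Schwarz,
$$\mathbb E\frac X{n+X}\ge\frac{\lambda^2}{\mathbb E[X(n+X)]}\ge\frac{\lambda}{n+1+\lambda}\ge\frac\lambda{3n}.$$
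The potential $\Phi=N/n-1$ drops by $\frac Nn\cdot\frac X{n+X}$, whose mean is at least $\gamma\Phi/3$. Initially $\Phi\le N$, and $\Phi\ge1/N$ while some agent is uninformed. So $\mathbb P(\tau_s>r)\le N^2e^{-\gamma r/3}$.

Finally, (1) gives $\mathbb P(\tau_s>x)\le eN^2e^{-x/h}$ for real $x\ge0$. Thus
$$\mathbb Ee^{\tau_s/(2h)}\le1+eN^2\int_1^\infty u^{-2}\,du\le N^4.\qquad∎$$

## Appendix B: Proof of Theorem 1

### B.1 Definitions and Notations

Draw a partner and private coins for every agent at every time, whether or not they are used. The *ideal run* uses the same noise, partners and coins as the real run. In it there is no budget, and every broadcast with at least one source is delivered to everyone by the end of its window. A call of SHARE in progress at time $T$ is completed. All agents then agree on the public variables. Section B.2 concerns the ideal run.

Put
$$\Lambda=m\log(1+NT),\qquad M=\Big\lfloor\frac\Lambda{\log(1+\rho)}\Big\rfloor .$$
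Then $m\le M\le\Lambda\le CmL$ and $\Lambda\le CM\log N$.

Call a random vector $X\in\mathbb R^n$ *sub-Gaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{\|u\|^2/2}$ for all $u$. Averaging this inequality over $u\sim\mathcal N(0,I/2)$ gives
$$\mathbb Ee^{\|X\|^2/4}\le2^{n/2}.\tag{4}$$
A bar denotes an average over agents. For $\xi\in\mathbb R^N$, let
$$\psi(\xi)=N\bar\xi^{\,2}+\frac{\|\xi\|^2}N+\sum_{i=1}^N(|\xi_i|-Q_0)_+^2 .$$

### B.2 Intermediate Results

**Proposition 1 (Search).** *At most $4M$ phases begin by time $T$. A wrong subspace is accepted with probability at most $1/T$. The expected time spent scoring is at most the search term of (3).*

*Proof.* Phase $j$ lasts at least $\rho^j$ steps, so at most $1+\log T/\log\rho\le4M$ phases begin.

Given the past, the sample means used to score $k$ form the vector $U_k^\top\theta^*+\rho^{-j/2}X$ with $X$ sub-Gaussian. By (4), the score differs from $\|P_k\theta^*\|$ by more than $\epsilon_j$ with probability at most $2^{m/2}e^{-(2m+8L)/4}\le(KT)^{-2}$. At most $NT$ scores are computed, so all are accurate with probability at least $1-1/T$. Call this event $\mathcal G$. Note also that for $k\ne1$,
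$$\|\theta^*\|-\|P_k\theta^*\|=\frac{\|\theta^*-P_k\theta^*\|^2}{\|\theta^*\|+\|P_k\theta^*\|}\ge\frac{\Delta^2}2 .$$
On $\mathcal G$, the owner of subspace 1 objects to every $k^\circ\ne1$. So no wrong subspace is accepted.

Let $j^*$ be the first phase with $8\epsilon_j<\Delta^2$. Then $\rho^{j^*}\le64\rho(2m+8L)/\Delta^4$. On $\mathcal G$, in each phase $j\ge j^*$, subspace 1 wins every comparison with another subspace, and nobody objects to it. The search therefore ends in that phase unless the rumor started at its owner misses agent 1 during step 2. These misses depend only on the partners drawn. They are independent across phases, and by (1) each has probability at most $N^{-2}\le\rho^{-2}$. The expected scoring time is thus at most
$$1+\Big(\frac KN+\lceil4h\log N\rceil+1\Big)m\Big(\sum_{j\le j^*}\rho^j+\sum_{l\ge1}\rho^{j^*+l}\rho^{-2l}\Big).$$
The last bracket is at most $3\rho^{j^*}$. ∎

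**Lemma 6 (Sharing).** *Suppose the inputs to SHARE are $u_i=b+\xi_i$, and put $\varepsilon=z/\sqrt N-b$. Let $\ell$ be the number of words in the header. Then*
$$N\,\mathbb E\varepsilon^2\le C(1+\psi(\xi)),\qquad|\varepsilon|\le\|\xi\|+Q+2,\qquad\ell\le C\Big(1+\frac{\log(1+z^2)}{\log N}\Big).$$
*The expectation is over the partners and coins of this call.*

*Proof.* We always have $|\tilde p|\le Q$, $|g-u_I|\le1/2$ and $|z/\sqrt N-g-\tilde p|\le1/\sqrt N$. These give the second claim. They also give $|g|\le|z|+Q+1$, and hence the third.

For the first claim, write
$$\varepsilon=(z/\sqrt N-g-\tilde p)+\bar\xi+(g+\bar p-\bar u)+(\tilde p-\bar p).$$
The first two terms contribute at most $C(1+N\bar\xi^{\,2})$ to $N\varepsilon^2$. For the third, note that
$$|u_i-g-p_i|\le(|\xi_i|-Q_0)_++(|\xi_I|-Q_0)_+.$$
Since $I$ is uniform, $N\,\mathbb E(g+\bar p-\bar u)^2\le4\sum_i(|\xi_i|-Q_0)_+^2$.

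It remains to show that, given $I$,
$$\mathbb E(\tilde p-\bar p)^2\le C\Big(\frac1N+\frac{\|\xi\|^2}{N^2}\Big).\tag{5}$$
In general mode, $|\tilde p-\bar p|\le Q/N$, which suffices.

In symmetric mode, put $\omega=\gamma/2$ and $r=\lceil2\omega^{-2}\log N\rceil$. Let $f$ be the vector of values obtained with the same partners but without rounding, and let $D=\sum_i(f_i-\bar f)^2$. Clipping is 1-Lipschitz, so initially $D\le\|\xi\|^2$. One round maps $f$ to
$$((1-\omega)I+\omega G)f+\omega\chi,$$
where the $\chi_i$ are conditionally independent and centered, and
$$\sum_i\mathbb E\chi_i^2\le\sum_{i,k}G(i,k)(f_k-\bar f)^2=D.$$
On vectors of mean zero, the matrix above has eigenvalues in $[0,1-2\omega^2]$. So each round multiplies $\mathbb ED$ by at most $1-\omega^2$, and at the end $\mathbb ED\le\|\xi\|^2/N^2$. Also, $\bar f$ is a martingale whose increments have conditional variance at most $\omega^2D/N^2$. Summing the geometric series gives $\mathbb E(\bar f-\bar p)^2\le\|\xi\|^2/N^2$. Hence $\mathbb E(f_1-\bar p)^2\le4\|\xi\|^2/N^2$ at the end.

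Let $e_i$ be the actual value of agent $i$ minus $f_i$. A round replaces $e_i$ by a convex combination of $e_i$ and the partner's $e_k$, plus $\omega$ times a conditionally centered error of variance at most $Q^2/N^2$. So $\max_i\mathbb Ee_i^2$ grows by at most $\omega^2Q^2/N^2$ per round. At the end it is at most $r\omega^2Q^2/N^2\le C/N$. This proves (5). ∎

For the rest of this subsection, condition on the history up to the end of the search, and assume that subspace 1 was accepted. Put $\vartheta=U^\top\theta^*$, so that $\langle a,\theta^*\rangle=\langle U^\top a,\vartheta\rangle$. Let $\eta^{(i)}\in\mathbb R^T$ be the noise sequence of agent $i$, and let $J$ be the number of calls of SHARE. We write $x_j,\mu_j,z_j,\ell_j,y_j^{(i)}$ for the quantities of call $j$, and $W_j,\hat\vartheta_j$ for the state after it.

**Lemma 7 (Rank-one updates).** *Whatever the outputs and durations of the calls, the following hold.*

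*(a) $\sum_j\log(1+\mu_j)\le\Lambda$, and so $J\le M$.*

*(b) The sum of $\|\phi_t\|^2_{W^{-1}}$ over the play steps that do not call SHARE is at most $2\rho M$.*

*(c) There are orthonormal $q_1,\dots,q_J\in\mathbb R^T$, supported on the play steps and determined by the public variables, such that*
$$y_j^{(i)}=\langle x_j,\vartheta\rangle+\xi_{j,i},\qquad\xi_{j,i}=\langle q_j,\eta^{(i)}\rangle .$$

*Proof.* For (c), we maintain a $T\times m$ matrix $B$, initially zero, such that
$$Z=B^\top B,\qquad s^{(i)}=Z\vartheta+B^\top\eta^{(i)},\qquad B^\top q_j=0\ \text{ for all earlier calls }j .$$
The rows of $B$ and the entries of the $q_j$ vanish at future times. At play step $t$, set row $t$ of $B$ to $\phi_t^\top$. This preserves the three identities. At a call, put $q=Bv$. It is a unit vector orthogonal to the earlier $q_j$, and $y^{(i)}=\langle x,\vartheta\rangle+\langle q,\eta^{(i)}\rangle$. Replacing $B$ by $(I-qq^\top)B=B-qx^\top$ matches the updates of $Z$ and $s^{(i)}$, and makes $B^\top q=0$. This proves (c), and shows that $Z\succeq0$.

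For (a), $\|x\|^2_{W^{-1}}=\mu\,v^\top Zv=\mu$, so call $j$ multiplies $\det W$ by $1+\mu_j\ge1+\rho$. Moreover $W\preceq W+Z\preceq(1/N+T)I_m$, and initially $W=I_m/N$.

For (b), take a $W$-orthogonal eigenbasis of $W^{-1}Z$ containing $v$. Its other members are orthogonal to $x=\mu Wv$. So a call replaces the eigenvalue $\mu$ by $0$ and leaves the others unchanged. By induction and interlacing for rank-one updates, all eigenvalues are below $\rho$ after every play step. It follows that $\mu\le\rho+\|\phi_t\|^2_{W^{-1}}$ at each call.

Thus $\operatorname{tr}(W^{-1}Z)$ increases by $\|\phi_t\|^2_{W^{-1}}$ in a step without a call, and decreases by at most $\rho$ in a step with one. It starts at $0$ and ends below $m\rho$. The sum in (b) is therefore at most $\rho(J+m)\le2\rho M$. ∎

By (c), call $j$ has the form in Lemma 6, with $b_j=\langle x_j,\vartheta-\hat\vartheta_{j-1}\rangle$ and $\xi_j=(\xi_{j,i})_i$. Define
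$$\varepsilon_j=\frac{z_j}{\sqrt N}-b_j,\qquad\mathcal E=1+N\sum_{j\le J}\varepsilon_j^2 .$$

**Lemma 8 (Ridge identity).** *For every $0\le j\le J$,*
$$N\|\vartheta-\hat\vartheta_j\|^2_{W_j}+\sum_{l\le j}\frac{z_l^2}{1+\mu_l}\le\mathcal E .$$

*Proof.* We have $x_j^\top W_j^{-1}x_j=\mu_j/(1+\mu_j)$. Completing the square gives the usual recursive least squares identity
$$\|\vartheta-\hat\vartheta_{j-1}\|^2_{W_{j-1}}+\varepsilon_j^2=\|\vartheta-\hat\vartheta_j\|^2_{W_j}+\frac{z_j^2}{N(1+\mu_j)}.$$
Sum these identities and use $N\|\vartheta\|^2_{W_0}\le1$. ∎

**Proposition 2 (Error and transcript length).** *We have $\mathbb E\mathcal E\le C\Lambda$. With probability at least $1-1/T$, also $\sum_j\ell_j\le CM$.*

*Proof.* Put $\Psi=\sum_{j\le J}\psi(\xi_j)$ and $\Gamma=\sum_{j\le J}\log(1+z_j^2)$.

*Step 1: a fixed transcript.* The transcript is the sequence $((z_j,\ell_j))_{j\le J}$, padded to length $M$ with pairs $(0,1)$. The duration of call $j$ depends only on $\ell_j$, and the action sets are fixed. So each $w\in(\mathbb Z\times\{1,2,\dots\})^M$, taken as a hypothetical transcript, determines all public variables. It therefore determines at most $M$ nonrandom orthonormal vectors $q_j(w)$. Define $\xi_{j,i}(w)$ and $\Psi(w)$ from these vectors and the actual noise.

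The array $(\xi_{j,i}(w))_{j,i}$ is sub-Gaussian. So are its subarrays and the vector $(\sqrt N\bar\xi_j(w))_j$. Write $\Psi(w)=\Psi_1+\Psi_2+\Psi_3$ according to the three terms of $\psi$. By (4), $\mathbb Ee^{\Psi_1/4}\le2^{M/2}$. By (4) and Jensen's inequality, $\mathbb Ee^{\Psi_2/4}\le(2^{MN/2})^{1/N}=2^{M/2}$.

For $\Psi_3$, use $(|x|-Q_0)^2\le x^2-Q_0^2$ for $|x|\ge Q_0$, and sum over the possible sets $S$ of entries exceeding $Q_0$ in absolute value:
$$\mathbb Ee^{\Psi_3/4}\le\sum_S2^{|S|/2}e^{-Q_0^2|S|/4}\le\Big(1+\frac{\sqrt2}{2N}\Big)^{MN}\le e^M .$$
Hölder's inequality now gives $\mathbb Ee^{\Psi(w)/12}\le e^M$.

*Step 2: all transcripts.* The weights
$$\pi(w)=\prod_{j\le M}\frac{2^{-\ell_j}}{4(1+z_j^2)}$$
sum to at most $1$. Hence $Y=\sum_w\pi(w)e^{\Psi(w)/12-M}$ has mean at most $1$. Keep only the term of the realized transcript, and bound its $\ell_j$ by Lemma 6. This gives
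$$\Psi\le C(M+\Gamma+\log_+Y).\tag{6}$$
Next, $1+z_j^2\le(1+\mu_j)\big(1+z_j^2/(1+\mu_j)\big)$. Lemmas 7(a) and 8 and the concavity of the logarithm yield
$$\Gamma\le\Lambda+M\log(1+\mathcal E/M).\tag{7}$$
We will twice use the fact that for every $C$ there is a $C'$ with $C\log(1+x)\le x/2+C'$ for all $x\ge0$.

*Step 3: the length.* The second claim of Lemma 6 gives $\mathcal E\le CN^2(M+\Psi)$. By (7),
$$\Gamma\le CM\log N+M\log(1+\Psi/M).$$
Substituting into (6) and absorbing $\Psi/2$, we obtain $\Psi\le C(M\log N+\log_+Y)$. In particular, $\Psi$ and $\mathcal E$ are integrable.

With probability at least $1-1/T$ we have $Y\le T$, and then $\log_+Y\le\Lambda\le CM\log N$. On this event $\Psi$ and $\Gamma$ are both at most $CM\log N$. So $\sum_j\ell_j\le C(M+\Gamma/\log N)\le CM$.

*Step 4: the error.* The event that call $j$ takes place, and the values $b_j$ and $\xi_j$, are determined before the partners and coins of that call are drawn. The first claim of Lemma 6 therefore gives $\mathbb E\mathcal E\le C(M+\mathbb E\Psi)$. By (6), (7) and $\mathbb E\log_+Y\le1$,
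$$\mathbb E\mathcal E\le C\Lambda+CM\,\mathbb E\log(1+\mathcal E/M)\le C'\Lambda+\tfrac12\mathbb E\mathcal E .\qquad∎$$

**Proposition 3 (Regret of the play steps).** *The expected regret of the play steps is at most $C\Lambda\sqrt{\rho T/N}+2M$.*

*Proof.* By Lemma 8 and the AM–GM inequality, at play step $t$ every $\phi\in\mathbb R^m$ satisfies
$$|\langle\hat\vartheta-\vartheta,\phi\rangle|\le\alpha_t\|\phi\|^2_{W^{-1}}+\frac{\mathcal E}{4N\alpha_t}.$$
Apply this to the optimal action, use the definition of $a_t$, and apply it again to $a_t$. The regret of the step is at most
$$2\alpha_t\|\phi_t\|^2_{W^{-1}}+\frac{\mathcal E}{2N\alpha_t}.$$
By Lemma 7(b), the steps without a call contribute at most $(4M+\mathcal E)\sqrt{\rho T/N}$. The other steps contribute at most $2M$. Now take expectations and use Proposition 2. ∎

### B.3 Proof of Theorem 1

By Propositions 1 and 2, with probability at least $1-2/T$ the ideal run accepts no wrong subspace and has at most $n_0$ broadcasts with a source. Here $n_0=CM$ in symmetric mode and $n_0=CNM$ in general mode, so $hn_0\le C\kappa M$ in both. There is at most one broadcast without a source, namely the one that ends the search.

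Define the duration of a broadcast with a source as the smaller of $H$ and the time needed to inform everyone. Given the past, the latter time is stochastically dominated by some $\tau_s$. By Lemma 5 and a Chernoff bound, with probability at least $1-1/T$ the first $n_0$ durations sum to at most $2h(4n_0\log N+\log T)$. By (1), all broadcasts with a source that begin by time $T$ finish within their windows, except with probability at most $TN^2e^{-4L}\le1/T$.

Let $\mathcal B$ be the event that one of these statements fails, so that $\mathbb P(\mathcal B)\le4/T$. Step 2 of the search and the averaging rounds together use at most $C\kappa M\log N$ pulls per agent. Outside $\mathcal B$, each agent therefore makes at most
$$2h(4n_0\log N+\log T)+H+C\kappa M\log N\le C\kappa\,mL\,\frac{\log N}{\log\rho}$$
pulls. Take the right side as the budget (2). Then the real and ideal runs coincide outside $\mathcal B$.

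Outside $\mathcal B$, broadcasts and averaging occupy at most $(n_0+1)H+C\kappa M\log N\le C\kappa mL^2$ time steps. Every other step is a scoring step or a play step. Charge regret $2$ for each communication or scoring step, and $2T$ on $\mathcal B$. Propositions 1 and 3 then give (3). ∎

## Appendix C: Proof of Theorem 3

Notation introduced in this appendix is local to it.

### C.1 The Instances

Let $n=m-1$, and let $e_0,\dots,e_n$ be the columns of $U_1$. The construction has parameters $\nu\ge1$ and $q\ge3$. Put
$$S=1+\Big\lfloor\frac{\log T}{12\log q}\Big\rfloor,\qquad\delta_l=T^{-1/3}\nu^{-1/2}q^{-(l-1)}\quad(l\in[S]).$$
Draw independent uniform signs $\sigma_{l,k}$ for $l\in[S]$ and $k\in[n]$, and set
$$\theta_k=\sum_{l\le S}\sigma_{l,k}\delta_l,\qquad c_{l,k}=\sum_{l'<l}\sigma_{l',k}\delta_{l'},\qquad\theta^*=-\tfrac12e_0+\sum_{k=1}^n\theta_ke_k .$$
Since $q\ge3$, the difference $\theta_k-c_{l,k}$ has sign $\sigma_{l,k}$ and absolute value in $[\delta_l/2,\,3\delta_l/2]$.

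Time is divided into stages, each with a level $l$ and a set $B\subseteq[n]$.

- For (a) and (b) there are $S$ stages. Stage $l$ has level $l$ and $B=[n]$.
- For (c) there are $nS$ stages, indexed by pairs $(k,l)$ in lexicographic order. Stage $(k,l)$ has level $l$ and $B=\{k\}$.

Each stage has length $D$, the integer part of $T$ divided by the number of stages. For $T_0$ large, $D\ge T^{9/10}$ and the stages cover at least $T/2$ steps. Put $g=1/(100\sqrt{\nu D})$ and $\epsilon_l=g/\delta_l$.

Every action set contains the basis vectors of all the subspaces. During a stage it also contains the *regular* actions
$$a_s=-\tfrac12e_0+\epsilon_l\sum_{k\in B}s_k(e_k+2c_{l,k}e_0),\qquad s\in\{\pm1\}^B,$$
whose mean rewards are
$$\langle a_s,\theta^*\rangle=\tfrac14+\epsilon_l\sum_{k\in B}s_k(\theta_k-c_{l,k}).$$
We have $n\epsilon_l\le T^{1/30+1/3+1/12-9/20}/100=1/100$. So for $T_0$ large, all actions have norm at most $1$, and $1/2\le\Delta=\|\theta^*\|\le1$.

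Regard a play of $a_s$ as the guess $s_k$ for $\sigma_{l,k}$, for each $k\in B$. Regard a play of a basis vector as guessing $+1$ for each. A basis play during a stage has regret at least $1/4-3\delta_1/2\ge1/8\ge ng$. Hence every play during a stage has regret at least $g$ times its number of wrong guesses.

Let $\mathcal I$ be a single agent in (b), and the set of all agents in (a) and (c). Let $\bar R$ be the expected regret averaged over $\sigma$ and $\mathcal I$. Let $p$ be the probability of a wrong guess, averaged over $\sigma$, $\mathcal I$, the times within stages, and $k\in B$. Then $\bar R\ge p|B|gT/2$. We will prove
$$\bar R\ge|B|gT/8.\tag{8}$$

We may assume $\bar R\le ngT$, since otherwise (8) holds. It then suffices to show that $p\ge1/4$. Let $X$ count the basis plays made by $\mathcal I$ during the stages, so that $\mathbb EX\le8|\mathcal I|ngT$. All our choices of $\nu$ will satisfy $n|\mathcal I|\nu^{-3/2}\le T^{1/30}$. Therefore
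$$2\delta_1^2\,\mathbb EX\le0.16\,T^{1/30+1/3-9/20}\le0.01.\tag{9}$$

### C.2 Parts (a) and (b)

Take $q=3$ and $\nu=|\mathcal I|$. Let $\mathcal H_0$ consist of all coins and partner draws of the agents in $\mathcal I$. Let $\mathcal H_l$ add their rewards and received replies through stage $l$. The action sets up to stage $l$ are determined by $\sigma_{<l}$.

Expand $I(\sigma;\mathcal H_l\mid\sigma_{<l})$ by the chain rule in two ways:
$$I(\sigma_l;\mathcal H_l\mid\sigma_{<l})+I(\sigma;\mathcal H_l\mid\sigma_{\le l})=I(\sigma;\mathcal H_{l-1}\mid\sigma_{<l})+I(\sigma;\mathcal H_l\mid\mathcal H_{l-1},\sigma_{<l}).$$
Summing over $l$ gives
$$\sum_lI(\sigma_l;\mathcal H_l\mid\sigma_{<l})=\sum_lI(\sigma;\mathcal H_l\mid\mathcal H_{l-1},\sigma_{<l}).\tag{10}$$
We bound the right side one observation at a time.

*Replies.* In (a), replies are functions of earlier data and contribute nothing. In (b), they contribute at most $P\log(2K)$. This is at most $0.01nS$ if $c$ is small.

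*Rewards.* Comparison with the law $\mathcal N(f,1)$ shows that a reward for action $a$ contributes at most $\frac12\mathbb E(\langle a,\theta^*\rangle-f)^2$. Here $f$ is any prediction based on $\sigma_{<l}$ and the earlier observations. For a basis play, take $f=-\langle a,e_0\rangle/2$, whose error is at most $3\delta_1/2$. By (9), basis plays contribute at most $0.01$ in total.

For the regular plays of stage $l$, we predict by gradient descent, as in [17]. Put $u=(\theta_k-c_{l,k})_k$ and $x=\epsilon_ls$, so that the reward is $r=1/4+\langle x,u\rangle+\eta$. Start from $\hat u=0$, predict $f=1/4+\langle x,\hat u\rangle$, and update
$$\hat u\gets\hat u+\alpha(r-f)x,\qquad\alpha=\frac{\delta_l}{\epsilon_l\sqrt{\nu D}}.$$
Let $e=\langle x,u-\hat u\rangle$. Since $\alpha\|x\|^2\le1$, an update increases $\|\hat u-u\|^2$ by at most $-\alpha e^2+\alpha^2n\epsilon_l^2$ in conditional expectation. There are at most $\nu D$ updates, and $\|u\|^2\le\frac94n\delta_l^2$. Hence
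$$\mathbb E\sum e^2\le\frac{9n\delta_l^2}{4\alpha}+\alpha n\epsilon_l^2\nu D=\frac{13}4ng\sqrt{\nu D}\le0.04n .$$
So regular plays contribute at most $0.02n$ per stage, and (10) is at most $0.04nS$.

Guesses in stage $l$ are functions of $(\mathcal H_l,\sigma_{<l})$. By the inequalities of Fano and Pinsker, a guess of $\sigma_{l,k}$ with error probability $p'$ satisfies
$$2(1/2-p')^2\le I(\sigma_{l,k};\mathcal H_l\mid\sigma_{<l}).$$
The signs are independent, so the right sides sum over $k$ to at most $I(\sigma_l;\mathcal H_l\mid\sigma_{<l})$. Averaging and using convexity gives $2(1/2-p)^2\le0.04$, so $p\ge1/4$.

By (8), $\bar R\ge n\sqrt{ST/\nu}/800$. Since $S\ge\log T/(12\log3)$, the cases $\nu=N$ and $\nu=1$ prove (a) and (b). ∎

### C.3 Part (c)

It suffices to treat $\zeta=\min\{1,\,m\log T/(2500P)\}$. If $N^\zeta<9$, the claim follows from (a). Otherwise choose
$$(q,\nu)=\begin{cases}(N^{\zeta/2},\,N^{1-\zeta})&\text{if }\zeta\le1/2,\\(3,\,1)&\text{if }\zeta>1/2.\end{cases}$$
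In both cases (8) gives $\bar R\ge\sqrt{nT/\nu}/800$, which proves (c). It remains to show that $p\ge1/4$.

*Step 1: few agents can influence a guess.* Choose an agent $i$ and a stage $(k,l)$ uniformly at random. For $0\le j<l$, consider the window formed by stages $(k,l-j),\dots,(k,l)$. Let $\Pi_j$ be the total number of pulls in this window. Let $J_j$ consist of $i$ and all agents from which information can reach $i$ along pulls at strictly increasing times in the window.

Fix an agent, and let $F$ be the set of agents it has reached since the window began, including itself. Suppose $\pi$ agents decide to pull at some step. Each then hits $F$ with probability at most $|F|/(N-1)$, so the conditional mean of the new $|F|$ is at most $|F|e^{\pi/(N-1)}$. Thus $|F|\exp(-(\text{pulls so far})/(N-1))$ is a supermartingale starting at $1$. The final sizes $|F|$, summed over the starting agent, equal $\sum_i|J_j|$. Therefore
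$$\mathbb E\big[|J_j|e^{-\Pi_j/(N-1)}\big]\le1.$$
Multiply by $2^{-j}$, sum over $j$, and apply Markov's inequality. With probability at least $15/16$,
$$|J_j|\le32\cdot2^je^{\Pi_j/(N-1)}\quad\text{for all }j.$$

Put $\lambda=16NP/(nS)$, and call a stage *busy* if $\Pi_j>\lambda(j+1)$ for some $j$. Take the last busy stage together with such a window, then the last busy stage before that window, and so on. These windows are disjoint, cover all busy stages, and contain at most $NP$ pulls. So at most $NP/\lambda=nS/16$ stages are busy.

Let $A=e^{\lambda/(N-1)}$. We have shown that, with probability at least $7/8$, $|J_j|\le32\cdot2^jA^{j+1}$ for all $j$. Since $nS\ge m\log T/(24\log q)$, we also have $A\le q^{768P/(m\log T)}$. We claim that on this event
$$V:=\sum_{j<l}q^{-2j}|J_j|\le120\nu.\tag{11}$$

- If $\zeta\le1/2$, then $A\le N^{384/2500}\le\nu$. Using $|J_j|\le N$ for $j\ge1$ gives $V\le32\nu+N/(q^2-1)\le34\nu$.
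- If $\zeta>1/2$, then $A\le3^{1536/2500}<2$, so $V\le64\sum_{j\ge0}(4/9)^j<120$.

*Step 2: their rewards do not reveal the sign.* Fix $i$, the stage $(k,l)$, and a time $t$ in that stage. Give a simulator all coins, all partner draws, and all signs except $\sigma_{l,k}$. These determine the action sets up to time $t$.

The simulator reconstructs $a_t^{(i)}$ by replaying agent $i$ and reading its rewards one at a time. Whenever the agent being replayed pulls an agent $i'$ at time $t'$, the simulator first replays $i'$ through its reward at time $t'$, reusing what it has already read. This requires only replies from times before $t'$, so the recursion terminates. Every reward read from stage $(k,l-j)$ belongs to an agent in $J_j$.

Give a regular reward from stage $(k,l-j)$ the weight $q^{-2j}$, and give all other rewards weight zero. The simulator stops and guesses $+1$ just before the total weight read would exceed $120\nu D$. Otherwise it outputs the guess of agent $i$. It does not stop early when (11) holds.

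The next reward to be read, and the action that produced it, are determined by what the simulator already knows. The noise variables are i.i.d., so given $\sigma$ and that knowledge, the next reward is $\mathcal N(\langle a,\theta^*\rangle,1)$. Flipping $\sigma_{l,k}$ changes this mean by

- $2gq^{-j}$, for a regular play in stage $(k,l-j)$;
- at most $2\delta_1$, for a basis play;
- zero, for any other play.

Consider the Kullback–Leibler divergence between the laws of the simulator's data under $\sigma$ and under the flipped signs. By the chain rule and (9), its average over $\sigma$ is at most
$$2g^2\cdot120\nu D+2\delta_1^2\,\mathbb EX\le0.034 .$$
By the inequalities of Pinsker and Jensen, the simulator errs with probability at least $(1-\sqrt{0.017})/2>0.43$. On average over $i$, the stage and $t$, its guess differs from the agent's with probability at most $1/8$. Hence $p\ge0.43-1/8>1/4$. ∎
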